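# On the Number of Hidden Units Needed for Many Classes in ReLU Networks with a Softmax Output Layer

Claude

*Autonomous unpublished manuscript*

## Abstract

Asadi and Jiang proved that one hidden ReLU layer followed by softmax can approximate any $m$-class indicator function in $L^1$. Their construction gives each class its own hidden units. We determine how much can be saved by sharing units. For any $m$ convex classes in the unit square, $O(\sqrt{m/\epsilon})$ hidden units give total $L^1$ error $\epsilon$. The same bound holds in every dimension for boxes, and for polytopes with facet normals in a fixed finite set. The hidden layer does not depend on the classes, and its width is optimal among such layers up to a constant factor. For $\epsilon\ge(\log m)^2/m$ the width remains optimal even when all weights are trained. Without softmax, order $m$ units are necessary. We also show that the square-root law fails for general convex classes in dimension seven and above.

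## 1 Introduction

Neural networks are routinely used to choose among thousands of classes, and the last hidden layer is often much narrower than the softmax layer that follows it. Universal approximation theory does not explain why this should be possible. Asadi and Jiang [1] extended that theory to the softmax layer by treating the outputs one at a time: the induction behind their Corollary 1 appends a new group of hidden units for each output. The resulting width grows at least linearly with the number of classes $m$. However, class labels are mutually exclusive, and softmax responds only to differences between its inputs. One may therefore hope that the classes can share most of their hidden units.

We study this question for the architecture and norm of [1], assuming that the classes are convex. Our results are as follows: i) $O(\sqrt{m/\epsilon})$ hidden units suffice for arbitrary convex classes in the plane, however thin or curved they are; ii) the same order suffices in every dimension for boxes and other polytopes with prescribed facet directions; iii) this order is necessary, already for boxes and with unrestricted weights, in the range stated in the abstract; iv) the saving disappears if softmax is replaced by linear or independent sigmoid outputs; v) for general convex classes in dimension $2k+1$, order $m$ units are necessary at an error of order $m^{-2/k}$.

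## 2 Related Works

The density theorems of Cybenko [2], Hornik [3] and Leshno et al. [4] give no bound on the width, and neither does [1]. Lee, Mammadov and Ye [5] separate a convex polytope from its surroundings with one ReLU unit per facet, and they prove lower bounds for this two-class problem. Applied class by class, their construction uses $2dm$ units for $m$ boxes in dimension $d$. The memorization bound of Yun, Sra and Jadbabaie [6] for one hidden layer also contains a term linear in the number of classes. The classification rates in [7, 8] concern deeper networks. We know of no earlier bound, for one hidden ReLU layer and the classes considered here, that is sublinear in $m$.

Several of our tools come from discrete geometry. The decision regions of affine logits form power diagrams, also called regular subdivisions [9]. Edelsbrunner [10] showed that these contain no visibility cycle, and Jaume and Rote [11] extended this to recursively regular subdivisions. Our Lemma 3 is a quantitative instance of that obstruction. Theorems 1 and 2 adapt two classical liftings: that of a line arrangement to a convex surface, and that of an interval partition to a parabola. Theorem 1 was suggested by the fact that disjoint planar convex sets can be ordered from bottom to top [12].

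Safran [13] proves lower bounds for exact representation by forcing first-layer hyperplanes through many hard points in general position. Theorem 3 uses the same principle with obstacles of positive area. The saddle-shaped interface in Theorem 5 is modelled on Chazelle's polyhedron [14], and the counting method there is due to Warren [15].

## 3 Notations

Let $I_d=[0,1]^d$ with $d\ge2$, and write $|A|$ for the volume of a set $A$. A *hidden layer of width $n$* consists of $n$ functions $\mathrm{ReLU}(\mathbf w_j^\top\mathbf x+b_j)$. A network on this layer has *logits*

$$g_i(\mathbf x)=\sum_{j=1}^n\alpha_{ij}\,\mathrm{ReLU}(\mathbf w_j^\top\mathbf x+b_j)\qquad(1\le i\le m)$$

and outputs $\mathrm{softmax}(g)_i=e^{g_i}/\sum_l e^{g_l}$. All weights are arbitrary real numbers. Throughout, $m\ge2$ and $0<\epsilon\le1$.

By *convex classes* we mean compact convex sets $K_1,\dots,K_m\subset I_d$ with nonempty, pairwise disjoint interiors. Each class is the closure of its interior, so $\operatorname{int}K_i\cap K_j=\emptyset$ for $i\ne j$. A *box* is a product of intervals. With $f_i=\mathbf 1_{K_i}$ and $\Omega=\bigcup_iK_i$, we define

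$$\mathrm{err}(g)=\sum_{i=1}^m\int_\Omega\big|\mathrm{softmax}(g)_i-f_i\big|\,d\mathbf x=2\sum_{i=1}^m\int_{K_i}\big(1-\mathrm{softmax}(g)_i\big)\,d\mathbf x .$$

When the classes partition $I_d$, the function $f$ agrees almost everywhere with an indicator function in the sense of [1]. Then $\mathrm{err}(g)=\Vert\mathrm{softmax}(g)-f\Vert_1$, in the norm of [1, Corollary 1]. Summing over the classes is essential when $m$ is large: for classes of equal volume, the constant output $1/m$ has error below $2/m$ in every component.

A point of $K_i$ is *misclassified* if $g_i\le g_j$ there for some $j\neq i$. Let $\mathrm{mis}(g)$ be the volume of the misclassified points. At such a point $\mathrm{softmax}(g)_i\le1/2$. At every other point of $K_i$, $\mathrm{softmax}(\lambda g)_i\to1$ as $\lambda\to\infty$. Hence, for any measurable $g$,

$$\mathrm{mis}(g)\le\mathrm{err}(g),\qquad\limsup_{\lambda\to\infty}\mathrm{err}(\lambda g)\le2\,\mathrm{mis}(g).\tag{1}$$

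Given a finite set $U$ of unit vectors and $0<h\le1$, a *slab* is a set

$$S=\{\mathbf x\in\mathbb R^d:\ kh<\mathbf u^\top\mathbf x<(k+1)h\},\qquad\mathbf u\in U,\ k\in\mathbb Z.$$

We write $V(U,h)$ for the span of the functions $\mathbf 1_S\,\ell$ on $I_d$, where $S$ is a slab and $\ell$ is affine.

## 4 Main Results

We begin with the hidden layer used in both upper bounds.

**Lemma 1.** *There is a hidden layer of width at most $(d+2)(\sqrt d+2)\,\#U/h$, depending only on $U$, $h$ and $\epsilon$, with the following property. For any convex classes, if some $G\in V(U,h)^m$ has $\mathrm{mis}(G)\le\epsilon/3$, then some network $g$ on this layer has $\mathrm{err}(g)<\epsilon$.*

**Proof:**

For each $\mathbf u\in U$, at most $\sqrt d/h+2$ slabs with normal $\mathbf u$ meet $I_d$. For the lower threshold $t$ of each such slab, take the $d+2$ units

$$\mathrm{ReLU}\big(\mathbf u^\top\mathbf x-t+\eta\,\varphi(\mathbf x)\big),\qquad\varphi\in\{0,1,x_1,\dots,x_d\}.$$

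If $\mathbf x\in I_d$ and $|\mathbf u^\top\mathbf x-t|>\eta$, then

$$\frac{\mathrm{ReLU}(\mathbf u^\top\mathbf x-t+\eta\varphi(\mathbf x))-\mathrm{ReLU}(\mathbf u^\top\mathbf x-t)}{\eta}=\varphi(\mathbf x)\,\mathbf 1[\mathbf u^\top\mathbf x>t].$$

Off the slab boundaries, every member of $V(U,h)$ is a linear combination of the functions on the right. Choose $\eta>0$ so small that the points of $I_d$ within distance $\eta$ of a slab boundary have volume at most $\epsilon/12$. Outside this set, $G$ agrees with a network $g$ on our layer. Thus $\mathrm{mis}(g)\le5\epsilon/12$, and by (1) a large multiple of $g$ has error below $\epsilon$. ∎

We first treat the plane. Let $U$ consist of the unit vectors at angles $0,\pi/4,\pi/2,3\pi/4$. The family of slabs is then invariant under rotation by $\pi/4$ about the origin.

**Definition 1 (Cut).** *A cut of a class $K$ is a pair $(S,\ell)$, with $S$ a slab and $\ell$ affine, such that every zero of $\ell$ in $S$ lies in $K$. The cut rejects a point $\mathbf x$ if $\mathbf x\in S$ and $\ell(\mathbf x)>0$.*

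A class may have a boundary of length about one, so a grid of mesh $h$ describes it only up to area about $h$. Cuts describe it up to area about $h^2$.

**Lemma 2.** *Every convex class $K\subset I_2$ has a finite family of cuts such that:*

1. *the points of $K$ rejected by some cut have area at most $h^2$;*
2. *the points of $I_2\setminus K$ rejected by no cut have area at most $40h^2$.*

**Proof:**

First, include the cut $(S,1)$ for every slab $S$ that meets $I_2$ and misses $K$.

Second, do the following in each of the eight coordinate frames obtained by rotating through a multiple of $\pi/4$. Let $\mathbf a$ be the leftmost point of $K$ maximizing $x_2$, and let $\mathbf b$ be the rightmost point of $K$ maximizing $x_1+x_2$. Since $a_2\ge b_2$ and $b_1+b_2\ge a_1+a_2$, we have $a_1\le b_1$. On $[a_1,b_1]$, let

$$\psi(s)=\max\{x_2:(s,x_2)\in K\}.$$

The concave function $\psi$ is largest at $a_1$, and the concave function $\psi(s)+s$ is largest at $b_1$. So all slopes of $\psi$ lie in $[-1,0]$.

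For each vertical slab $S=\{s<x_1<s+h\}$ with $[s,s+h]\subset[a_1,b_1]$, let $\chi$ be the affine function that agrees with $\psi$ at $s$ and $s+h$. Include the pair $(S,\,x_2-\chi(x_1))$. It is a cut, because its zeros in $S$ lie on a chord of $K$. The part of $K$ that it rejects has area

$$\int_s^{s+h}(\psi-\chi)\,dt=\int_{(s,s+h)}\frac{(t-s)(s+h-t)}2\,d(-\psi')(t)\le\frac{h^2}{8}\,\Delta_S,$$

where $\Delta_S$ is the decrease of $\psi'$ inside $(s,s+h)$. In each frame $\sum_S\Delta_S\le1$. Summing over the eight frames proves the first claim.

For the second claim, let $\mathbf p\in I_2\setminus K$ lie on no slab boundary and be rejected by no cut. Let $\mathbf z$ be the point of $K$ nearest to $\mathbf p$. In one of the eight frames, $\mathbf p-\mathbf z$ is a positive multiple of $(\lambda,1)$ with $0\le\lambda\le1$. In that frame $\mathbf z$ maximizes

$$\lambda x_1+x_2=\lambda(x_1+x_2)+(1-\lambda)x_2$$

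over $K$. Comparison with $\mathbf a$ gives $z_1\ge a_1$, and comparison with $\mathbf b$ gives $z_2\ge b_2$. (For $\lambda=0$ and $\lambda=1$, respectively, use that $\mathbf a$ is leftmost and $\mathbf b$ is rightmost.) Moreover, every slab through $\mathbf p$ meets $K$, since otherwise a cut of the first kind would reject $\mathbf p$. Therefore

$$p_1\ge a_1,\qquad p_2\ge b_2,\qquad p_2\le a_2+h,\qquad p_1+p_2\le b_1+b_2+\sqrt2\,h.\tag{2}$$

If $p_1>b_1-h$, then (2) places $\mathbf p$ in a fixed right triangle with legs $(1+\sqrt2)h$. Its area is less than $3h^2$.

If $p_1\le b_1-h$, then $p_2>\psi(p_1)$, because

$$\lambda p_1+p_2>\lambda z_1+z_2\ge\lambda p_1+\psi(p_1).$$

If also $p_1\ge a_1+h$, the chord cut in the vertical slab through $\mathbf p$ would reject $\mathbf p$. So $a_1\le p_1<a_1+h$ and $a_2-h\le\psi(p_1)<p_2\le a_2+h$. This is a rectangle of area $2h^2$.

Each frame thus contributes at most $5h^2$, which proves the second claim. ∎

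To use a cut, one would like to compute $\mathbf 1_S\,\mathrm{ReLU}(\ell)$, which is in general not in $V(U,h)$. However, its crease lies inside the class that owns the cut. On every other class it coincides with a member of $V(U,h)$, and softmax needs no more than this.

**Theorem 1 (Convex Classes in the Plane).** *There is a hidden layer of width at most $660\sqrt{m/\epsilon}$, depending only on $m$ and $\epsilon$, such that for any $m$ convex classes in $I_2$, some network $g$ on this layer has $\mathrm{err}(g)<\epsilon$.*

**Proof:**

Take $h=\frac1{12}\sqrt{\epsilon/m}$. Apply Lemma 2 to every class, and list all the resulting cuts as $(S_\gamma,\ell_\gamma)$, each with the class that owns it.

Suppose that $K_i$ does not own the cut $\gamma$. Then $\ell_\gamma$ has no zero in the convex set $S_\gamma\cap\operatorname{int}K_i$, so its sign is constant there. Put $s_{i\gamma}=1$ if this set is nonempty and the sign is positive. Put $s_{i\gamma}=0$ in all other cases, including when $K_i$ owns $\gamma$. Define

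$$G_i=\sum_\gamma s_{i\gamma}\,\mathbf 1_{S_\gamma}\ell_\gamma\in V(U,h),\qquad Q=\sum_\gamma\mathbf 1_{S_\gamma}\mathrm{ReLU}(\ell_\gamma).$$

The function $Q$ serves only for comparison, and the network does not compute it. Every term of

$$Q-G_i=\sum_\gamma\mathbf 1_{S_\gamma}\big(\mathrm{ReLU}(\ell_\gamma)-s_{i\gamma}\ell_\gamma\big)$$

is nonnegative. We use two consequences.

- If $\mathbf x\in\operatorname{int}K_i$ is rejected by no cut of $K_i$, then $G_i(\mathbf x)=Q(\mathbf x)$. Indeed, let $\mathbf x\in S_\gamma$. If $K_i$ owns $\gamma$, then $\ell_\gamma(\mathbf x)\le0$ and $s_{i\gamma}=0$. Otherwise $s_{i\gamma}=1$ exactly when $\ell_\gamma(\mathbf x)>0$. In both cases the term vanishes.
- If $\mathbf x$ is rejected by a cut of $K_j$, then $G_j(\mathbf x)<Q(\mathbf x)$, since the term of that cut is positive.

So a point of $\operatorname{int}K_i$ is classified correctly unless it lies in one of the two exceptional sets of Lemma 2 for some class. Hence $\mathrm{mis}(G)\le41mh^2<\epsilon/3$. Lemma 1 now gives the result, with width at most $16(2+\sqrt2)/h\le660\sqrt{m/\epsilon}$. ∎

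In higher dimensions a crease inside a slab extends across the cube, and it need not stay within one class. For polytopes with prescribed directions we use a different construction. Let $U$ be a finite set of pairwise non-parallel unit vectors spanning $\mathbb R^d$. A *$U$-polytope* is a set

$$\{\mathbf x\in\mathbb R^d:\ \mathbf u^\top\mathbf x\in J_{\mathbf u}\text{ for all }\mathbf u\in U\},$$

where the $J_{\mathbf u}$ are compact intervals. Boxes correspond to the standard basis.

**Theorem 2 (Polytopes in Any Dimension).** *There is a hidden layer of width at most $C(d,U)\sqrt{m/\epsilon}$, depending only on $U$, $m$ and $\epsilon$, such that for any $m$ convex classes in $I_d$ that are $U$-polytopes, some network $g$ on this layer has $\mathrm{err}(g)<\epsilon$. For boxes, one can take $C(d,U)=20d^2$.*

**Proof:**

Let $r=\#U$, and let $\sigma>0$ be the smallest sine of an angle between two members of $U$. Let $\kappa\ge1$ bound the density of $(\mathbf u^\top\mathbf x,\mathbf v^\top\mathbf x)$ for all distinct $\mathbf u,\mathbf v\in U$, when $\mathbf x$ is uniform on $I_d$. Put

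$$h=\frac{\sigma}{5r}\sqrt{\frac{\epsilon}{\kappa m}},\qquad\rho=\frac h\sigma\ge h.$$

First, we define the logits. On each grid interval $T=(kh,(k+1)h)$, let

$$P(t)=(t-kh)\big(t-(k+1)h\big)\in[-h^2/4,\,0).$$

For a compact interval $J$ of positive length and $t\in T$, let

$$\phi_J(t)=\begin{cases}P(t)-(t-\alpha)(t-\beta)&\text{if }J\cap T\text{ has endpoints }\alpha<\beta,\\-h^2&\text{if }J\cap T=\emptyset.\end{cases}$$

In the first case $\phi_J$ is the secant line of the parabola through $\alpha$ and $\beta$. Thus $\phi_J$ is affine and nonpositive on $T$, it vanishes on $T$ if $T\subset J$, and

$$\phi_J(t)\ge P(t)\ \text{ for }t\in J,\qquad\phi_J(t)<P(t)\ \text{ for }t\notin J.\tag{3}$$

If $K_i$ is given by the intervals $J_{i,\mathbf u}$, set

$$G_i(\mathbf x)=\sum_{\mathbf u\in U}\phi_{J_{i,\mathbf u}}(\mathbf u^\top\mathbf x)\in V(U,h).$$

Second, we identify the exceptional set. Call $\mathbf u$ *critical* for $K_i$ at $\mathbf x$ if $\mathbf u^\top\mathbf x$ is within distance $\rho$ of an endpoint of $J_{i,\mathbf u}$. Let $E\subset I_d$ be the set of points at which some class has two critical directions. Then

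$$|E|\le m\binom r2\kappa\,(4\rho)^2\le\frac{8\epsilon}{25}<\frac\epsilon3.$$

It remains to show that $G_j(\mathbf x)<G_i(\mathbf x)$ whenever $j\ne i$ and $\mathbf x\in\operatorname{int}K_i\setminus E$ lies on no slab boundary.

Let $T_{\mathbf u}$ be the grid interval containing $\mathbf u^\top\mathbf x$. If $\mathbf u$ is not critical for a class, then $T_{\mathbf u}$ is either contained in the corresponding interval of that class or disjoint from it. So only a critical direction can contribute to $G_i(\mathbf x)$, and $G_i(\mathbf x)\ge-h^2/4$. If some $T_{\mathbf u}$ misses $J_{j,\mathbf u}$, then $G_j(\mathbf x)\le-h^2$ and we are done.

Assume therefore that every $T_{\mathbf u}$ meets $J_{j,\mathbf u}$. Since $\mathbf x\notin K_j$, there is a $\mathbf v$ with $\mathbf v^\top\mathbf x\notin J_{j,\mathbf v}$. This $\mathbf v$ is the unique critical direction of $K_j$. For every other $\mathbf u$, the number $\mathbf u^\top\mathbf x$ lies in $J_{j,\mathbf u}$, at distance more than $\rho$ from its endpoints. By (3), $G_j(\mathbf x)<P(\mathbf v^\top\mathbf x)$. If $K_i$ has no critical direction other than $\mathbf v$, then (3) also gives $G_i(\mathbf x)\ge P(\mathbf v^\top\mathbf x)$, as required.

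Finally, suppose that $K_i$ has a critical direction $\mathbf u\ne\mathbf v$. Pick $t\in T_{\mathbf v}\cap\operatorname{int}J_{j,\mathbf v}$. Move $\mathbf x$ orthogonally to $\mathbf u$, along a direction in the span of $\mathbf u$ and $\mathbf v$, to a point $\mathbf y$ with $\mathbf v^\top\mathbf y=t$. The distance moved is less than $h/\sigma=\rho$, so all non-critical constraints of both classes remain strictly satisfied. The two critical constraints also hold strictly, because $\mathbf u^\top\mathbf y=\mathbf u^\top\mathbf x$ and $\mathbf v^\top\mathbf y=t$. Then $\mathbf y\in\operatorname{int}K_i\cap\operatorname{int}K_j$, which is impossible.

Thus $\mathrm{mis}(G)<\epsilon/3$, and Lemma 1 applies.

For boxes, $r=d$ and $\sigma=\kappa=1$. Each summand of $G_i$ depends on one coordinate, so only the units with $\varphi\in\{0,1\}$ are needed in Lemma 1. There are $\lceil1/h\rceil\le2/h$ thresholds per coordinate, and the width is at most $4d/h=20d^2\sqrt{m/\epsilon}$. ∎

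We now show that these bounds cannot be improved. Let $R$ be the counterclockwise quarter turn of the plane. The *pinwheel* is the partition of $[-3,3]^2$ into the central square $[-1,1]^2$ and the four rectangles

$$W_t=R^t\big([-3,1]\times[-3,-1]\big),\qquad t\in\mathbb Z/4\mathbb Z.$$

**Lemma 3.** *Suppose that the four rectangles of a scaled and translated pinwheel are distinct classes, and that all logits are affine on the pinwheel. Then at least a fraction $1/144$ of its area is misclassified.*

**Proof:**

Work in the coordinates above, and let $g_t$ be the logit of $W_t$. Put $\mathbf a_t=R^t(3/4,-5/4)$. For every $\mathbf s\in(-1/4,1/4)^2$,

$$\mathbf s+\mathbf a_t\in\operatorname{int}W_t,\qquad\mathbf s+2\mathbf a_t\in\operatorname{int}W_{t+1}.$$

If all eight of these points were classified correctly, each affine function $D_t=g_t-g_{t+1}$ would satisfy

$$D_t(\mathbf s)=2D_t(\mathbf s+\mathbf a_t)-D_t(\mathbf s+2\mathbf a_t)>0.$$

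This contradicts $\sum_tD_t=0$. As $\mathbf s$ varies, the eight points sweep out disjoint squares of area $1/4$. So the misclassified area is at least $1/4$, out of a total of $36$. ∎

**Theorem 3 (Lower Bound for Boxes).** *There is an absolute constant $c>0$ such that the following hold for all $d\ge2$, $m\ge576$ and $0<\epsilon\le1/1200$.*

1. *If one hidden layer achieves error at most $\epsilon$ on every partition of $I_d$ into $m$ boxes, with suitable output weights, then its width is at least $c\sqrt{m/\epsilon}$.*
2. *There is a partition of $I_d$ into $m$ boxes on which every network with error at most $\epsilon$ has width at least $c\min\{\sqrt{m/\epsilon},\,m/\log m\}$.*

**Proof:**

Put

$$M=\lfloor m/9\rfloor\ge64,\qquad N_0=\Big\lfloor\sqrt{M/(300\epsilon)}\Big\rfloor\ge\sqrt M.$$

Let $N$ be an integer with $\sqrt M\le N\le N_0$. Divide $I_2$ into $N^2$ equal squares, choose $M$ of them, and place a pinwheel in each.

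The rest of the rows that contain chosen squares splits into at most $2M$ rectangles. The other rows merge into at most $M+1$ rectangles. This gives at most $8M+1\le m$ rectangles, and we subdivide one central square to reach exactly $m$. Multiplying by $[0,1]^{d-2}$ gives a partition of $I_d$ into $m$ boxes.

Consider a planar slice with $x_3,\dots,x_d$ fixed. On it, each hidden unit is affine, or is affine on each side of one line. Call a grid square *intact* in this slice if none of these at most $n$ lines meets its interior. If the number of intact chosen squares, averaged over the slices, is at least $M/2$, then Lemma 3 and (1) give

$$\mathrm{err}(g)\ge\frac M2\cdot\frac1{144N^2}>\epsilon.\tag{4}$$

Note that a line meets the interiors of at most $2N$ grid squares.

For the first claim, take $N=N_0$ and fix a hidden layer with $n\le N/4$. In every slice at least half of all grid squares are intact. For a uniformly random choice of $M$ squares, the average above has expectation at least $M/2$. So for some choice, (4) holds for all output weights. Hence $n>N_0/4$ is necessary.

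For the second claim, take

$$N=\min\{N_0,M\}\ge8,\qquad n_0=\Big\lfloor\min\Big\{\frac N{32},\frac M{7\log_2M}\Big\}\Big\rfloor.$$

The squares crossed by a line are determined by the signs of an affine function at the $(N+1)^2$ grid points. An arrangement of $p$ planes through the origin of $\mathbb R^3$ has at most $4p^2$ faces. So there are at most $4(N+1)^4\le N^6$ such sign vectors.

It follows that there are at most $N^{6n_0}\le2^{6M/7}$ possible sets of squares crossed by $n_0$ lines. Each contains at most $N^2/16$ squares. Choose $M$ distinct squares uniformly at random. The probability that at least half of them lie in a given one of these sets is at most $2^M16^{-M/2}=2^{-M}$.

By the union bound, there is a choice for which any $n_0$ lines leave more than $M/2$ chosen squares intact. For this partition, (4) holds for every network of width at most $n_0$. The necessary width is therefore at least $n_0+1$, which has the stated order. ∎

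Theorems 1–3 combine as follows.

**Corollary 1 (Square-Root Law).** *Consider convex classes in $I_2$, or boxes in $I_d$ for a fixed $d\ge2$. For $m\ge576$ and $(\log m)^2/m\le\epsilon\le1/1200$, the worst-case width needed for error $\epsilon$ is $\Theta(\sqrt{m/\epsilon})$. If the hidden layer must be chosen before the classes, the same holds for all $0<\epsilon\le1/1200$.*

For smaller $\epsilon$, Theorem 3 still determines the width of trained networks on boxes up to a factor $O(\log m)$. Indeed, $2dm$ units always suffice: let $-g_i$ be a large multiple of the sum of the $2d$ units that measure violations of the constraints of $K_i$.

Next we check that the saving is due to softmax.

**Theorem 4 (Outputs without Softmax).** *Let $\theta:\mathbb R\to\mathbb R$ be monotone, for example the identity or the logistic sigmoid. Let $K_i=\{\mathbf x\in I_d:(i-1)/m\le x_1\le i/m\}$. If a network of width $n$ satisfies $\sum_i\Vert\theta(g_i)-f_i\Vert_1\le\epsilon$, then $n\ge\lfloor m/3\rfloor-\epsilon m$.*

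**Proof:**

Form $\lfloor m/3\rfloor$ disjoint triples of consecutive classes, and fix $x_2,\dots,x_d$. On this line each unit has at most one breakpoint. So all logits are affine across at least $\lfloor m/3\rfloor-n$ triples.

If $K_i$ is the middle class of such a triple, then $F=\theta(g_i)$ is monotone across the triple. For $s$ in the middle interval, this gives

$$|F(s-1/m)|+|F(s)-1|+|F(s+1/m)|\ge1.$$

Each such triple therefore contributes at least $1/m$ to the error on the line. Integrating over the lines gives $\epsilon\ge(\lfloor m/3\rfloor-n)/m$. ∎

Finally, we show that in high dimension the restriction on facet directions in Theorem 2 cannot be removed. We use Warren's bound [15] in the form given in [16]: if $s\ge D$, then $s$ real polynomials of degree at most $r$ in $D$ variables realize at most $(8ers/D)^D$ sign vectors in $\{-1,0,1\}^s$.

**Theorem 5 (General Convex Classes in High Dimension).** *Let $k\ge1$ and $q\ge2$ be integers with $m=2q^k\ge400$, and let $d=2k+1$. There are $m$ convex classes in $I_d$, all polytopes, such that every network with*

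$$\mathrm{err}(g)\le\frac1{800k^2q^2}$$

*has width greater than $m/400$.*

**Proof:**

First, we construct a large family of class systems. Put $M=q^k$ and $\tau=1/(4kq^2)$. Divide $[0,1]^k$ into $M$ closed cubes $X_{\mathbf a}$ of side $1/q$, indexed by their centers $\mathbf a$. The function

$$L_{\mathbf a}(\mathbf x)=\Vert\mathbf x\Vert_2^2-\Vert\mathbf x-\mathbf a\Vert_2^2$$

is affine, and $|L_{\mathbf a}|\le k$ on $[0,1]^k$. Write points of $I_d$ as $(\mathbf x,\mathbf y,z)$ with $\mathbf x,\mathbf y\in[0,1]^k$, and set

$$\ell_{\mathbf{ab}}=6k\big(z-\tfrac12\big)+L_{\mathbf a}(\mathbf x)-L_{\mathbf b}(\mathbf y).$$

For each sign matrix $\xi\in\{-1,1\}^{M\times M}$, define the $2M$ polytopes

$$A_{\mathbf b}=\{(\mathbf x,\mathbf y,z)\in I_d:\ \mathbf y\in X_{\mathbf b},\ \ell_{\mathbf{ab}}\le\tau\xi_{\mathbf{ab}}\text{ for all }\mathbf a\},$$

$$B_{\mathbf a}=\{(\mathbf x,\mathbf y,z)\in I_d:\ \mathbf x\in X_{\mathbf a},\ \ell_{\mathbf{ab}}\ge\tau\xi_{\mathbf{ab}}\text{ for all }\mathbf b\}.$$

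Taking $z$ near $0$ or $1$ shows that their interiors are nonempty. Two polytopes of the same kind lie over different grid cubes, and $A_{\mathbf b}$ is separated from $B_{\mathbf a}$ by the hyperplane $\ell_{\mathbf{ab}}=\tau\xi_{\mathbf{ab}}$. So they are convex classes.

Second, we find regions whose labels reveal $\xi$. Let $X^-_{\mathbf a}$ consist of the points of $X_{\mathbf a}$ at distance at least $1/(4kq)$ from its boundary. For $\mathbf x\in X_{\mathbf a}^-$ and $\mathbf a'\ne\mathbf a$,

$$L_{\mathbf a}(\mathbf x)-L_{\mathbf a'}(\mathbf x)=\sum_{s=1}^k\big((x_s-a'_s)^2-(x_s-a_s)^2\big)\ge2\cdot\frac1q\cdot\frac1{4kq}=2\tau.\tag{5}$$

Here every term is nonnegative, and a coordinate with $a'_s\ne a_s$ supplies the bound. Define

$$Z_{\mathbf{ab}}=\{(\mathbf x,\mathbf y,z):\ \mathbf x\in X^-_{\mathbf a},\ \mathbf y\in X^-_{\mathbf b},\ |\ell_{\mathbf{ab}}|<\tau\}.$$

These sets lie in $I_d$, are pairwise disjoint, and do not depend on $\xi$. By (5), on $Z_{\mathbf{ab}}$ we have $\ell_{\mathbf a'\mathbf b}<-\tau$ for $\mathbf a'\ne\mathbf a$, and $\ell_{\mathbf a\mathbf b'}>\tau$ for $\mathbf b'\ne\mathbf b$. Hence

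$$Z_{\mathbf{ab}}\subset A_{\mathbf b}\ \text{ if }\xi_{\mathbf{ab}}=1,\qquad Z_{\mathbf{ab}}\subset B_{\mathbf a}\ \text{ if }\xi_{\mathbf{ab}}=-1.$$

The $M^2$ regions have equal volume, and their total volume is

$$v=\Big(1-\frac1{2k}\Big)^{2k}\,\frac{2\tau}{6k}\ge\frac1{48k^2q^2}.$$

Third, suppose that for every $\xi$ some network of width $n=\lfloor M/200\rfloor$ achieves the stated error, which is less than $v/16$. Narrower networks are included by using zero weights. Fix one such network for each $\xi$. Pick a uniformly random point $\mathbf p_{\mathbf{ab}}$ in each $Z_{\mathbf{ab}}$, and put

$$\hat\xi_{\mathbf{ab}}=\operatorname{sign}\big(g_{A_{\mathbf b}}(\mathbf p_{\mathbf{ab}})-g_{B_{\mathbf a}}(\mathbf p_{\mathbf{ab}})\big).$$

If $\hat\xi_{\mathbf{ab}}\ne\xi_{\mathbf{ab}}$, then $\mathbf p_{\mathbf{ab}}$ is misclassified. By (1), the expected number of disagreements is at most $M^2/16$ for each $\xi$. We can therefore fix the points so that the average number over all $\xi$ is at most $M^2/16$. At least half of the matrices $\xi$ then differ from their $\hat\xi$ in at most $M^2/8$ entries.

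The binary entropy of $1/8$ is less than $0.55$, so one pattern $\hat\xi$ is this close to at most $2^{0.55M^2}$ sign matrices. Networks of width $n$ must therefore produce at least $2^{0.45M^2-1}$ patterns on the fixed points.

Last, we bound the number of patterns from above. One unit has at most $(M^2+1)^{d+1}$ activation patterns on $M^2$ points. Once these are fixed for all units, the $M^2$ logit differences are polynomials of degree at most two in the weights. Since $d+1\le2M$, there are $n(d+1+m)\le4nM\le M^2/50$ weights.

Warren's bound increases with the number of variables in this range, and $k\le\log_2M$. So the binary logarithm of the number of patterns is at most

$$\frac M{200}(2\log_2M+2)(2\log_2M+1)+\frac{M^2}{50}\log_2(800e)<0.1M^2+0.23M^2.$$

For $M\ge200$ this is less than $0.45M^2-1$, a contradiction. Hence some $\xi$ requires width greater than $M/200=m/400$. ∎

At the error level of Theorem 5, $\sqrt{m/\epsilon}$ has order $m^{1/2+1/k}$ for fixed $k$. This is $o(m)$ when $k\ge3$. The square-root law therefore fails for general convex classes in dimension seven, and by adding unused coordinates, in every higher dimension. The classes in Theorem 5 leave gaps in the cube, but no error is charged on the gaps. The lower bound thus holds however the gaps are labelled.

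## 5 Conclusions

The class-by-class construction of [1] can be improved from linear to square-root growth in the number of classes, for all convex classes in the plane and for polytopes with prescribed directions in any dimension. Only the output weights need to depend on the classes. Partitions into boxes show that no further improvement in order is possible in the ranges of Corollary 1, and parallel slabs show that the gain requires competition between the outputs. For general convex classes in high dimension, linear growth becomes necessary once the error is a small negative power of $m$.

Two questions about general convex classes remain open. We do not know whether the bound $O(\sqrt{m/\epsilon})$ holds in dimensions three to six. We also do not know the growth in $m$ when both $\epsilon$ and the dimension $d\ge3$ are fixed.
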